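# A Sharp Lower Bound for a Posteriori Guarantees from $k$-Folds Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A priori bounds for $k$-fold cross-validation (KFCV) depend on stability coefficients that are usually unknown. We determine what can be certified when stability is only observed, through the hypotheses fitted during one run of KFCV. An explicit construction shows that any upper confidence bound valid for all symmetric learners must be wide, even on a learner that ignores its data. For the deleted estimate, the width does not shrink with the sample size at all. For many large folds we find the smallest possible width, including its leading constant, and give a new a posteriori bound that attains it. At failure probabilities $1/k$, $1/k^2$ and $1/k^3$, the $k$ folds together are worth asymptotically eight, four and three folds of fresh test data.

## 1 Introduction

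KFCV uses each of $n$ examples once for validation, so one hopes that it is as informative as a test set of size $n$. For sufficiently stable learners this hope is justified. A user who does not know that the learner is stable can still compare the $k$ fitted hypotheses with the one fitted on the whole sample. This paper asks what such a comparison can certify.

Most existing guarantees assume stability in advance. Blum et al. [1999] need no such assumption, but they only compare KFCV with a holdout estimate on one fold of size $m=n/k$. Bousquet and Elisseeff [2002] obtained exponential bounds under uniform stability. The corresponding generalization bounds were sharpened by Bousquet et al. [2020] and by Nguyen-Cung and Nguyen [2026], with a matching lower bound due to Dewasurendra [2026]. Bayle et al. [2020] derive confidence intervals of width $O(n^{-1/2})$ under stability conditions. Abou-Moustafa and Szepesvári [2017] study the tail of KFCV through distribution-dependent $L_q$-stability.[^1] They define stability by removing folds, partly because this version lends itself to estimation from the sample, and they pose the problem of finding *a posteriori* bounds for KFCV.

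Several negative results bear on this problem. Kim and Barber [2023] show that stability is hard to test with limited data, and Luo and Barber [2024] show the same for the expected risk of a learner. Neither result determines what can be said about the risk of the hypothesis actually returned. Gastpar et al. [2024] rule out uniformly tight bounds computed from a sample and one hypothesis, with no refitting. Nachum et al. [2025, 2026] bound the mean squared error of KFCV from below, obtaining the order $k/n$ for specially built learners. Their results concern instances on which the estimate is inaccurate. They leave room for a confidence bound that is wide on those instances and narrow whenever the fitted hypotheses agree.

We show that no such bound attains the $n^{-1/2}$ rate once $k\to\infty$, and we identify the best width that can be attained. Write $K=\log k$ and $L=\log(1/\delta)$, and let $\sigma_*^2$ be the limiting variance of the loss. For many large folds and small $\delta$, every bound that holds with probability $1-\delta$ for all symmetric learners typically exceeds the risk by at least $(1-o(1))\sigma_*a/\sqrt m$, where

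$$
a=\begin{cases}
L/(2\sqrt K), & L\le 2K,\\
\sqrt{L-K}, & 2K\le L\le 3K,\\
\sqrt{2(L+K)}-\sqrt{2K}, & L\ge 3K.
\end{cases}\tag{1}
$$

This holds for *every* symmetric learner whose losses converge, however stable it is. We also prove that (1) is attained. To our knowledge, neither direction was known.

The construction uses the Poisson representation of Li and El Gamal [2018] and the matching calculation of Li and Anantharam [2021]. Related couplings are used to make algorithms replicable [Bun et al., 2023]. The matching upper bound adapts the idea behind the straight-line bound of Shannon et al. [1967] in channel coding.

[^1]: As printed, their Theorem 4 lacks a sampling term of order $n^{-1/2}$, which is needed even for a constant learner. Their later treatment of the deleted estimate [Abou-Moustafa and Szepesvári, 2019] includes it. We do not rely on either result.

## 2 Setup and Notations

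A learning problem consists of a hypothesis space $\mathcal H$, an instance space $\mathcal X$ and a loss $\ell:\mathcal H\times\mathcal X\to[0,1]$. The risk of $h$ under a distribution $P$ is $R(h,P)=\int\ell(h,x)\,P(dx)$. A learner $\mathtt A$ maps finite samples to hypotheses. Throughout, learners are deterministic and *symmetric*: the output does not depend on the order of the examples. Functions are assumed measurable where needed.

Let $S=(X_1,\dots,X_n)\sim P^n$, with $n=km$ and $k\ge2$. The folds $F_1,\dots,F_k$ partition $[n]=\{1,\dots,n\}$ into sets of size $m$. For $F\subset[n]$, let $S^{-F}$ be the sample with the indices in $F$ removed. One run of KFCV, together with the final fit, produces

$$h_0=\mathtt A(S),\qquad h_j=\mathtt A(S^{-F_j}),\quad j=1,\dots,k.$$

The cross-validation and resubstitution estimates are

$$\widehat R_{\rm CV}=\frac1n\sum_{j=1}^k\sum_{i\in F_j}\ell(h_j,X_i),\qquad \widehat R_{\rm RES}=\frac1n\sum_{i=1}^n\ell(h_0,X_i).$$

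We also write $\widehat\sigma^2=\frac1n\sum_i(\ell(h_0,X_i)-\widehat R_{\rm RES})^2$.

## 3 Empirical Stability of Learning Rules

Let $d(h,h')=\sup_x|\ell(h,x)-\ell(h',x)|$.

**Definition 1** (Empirical Stability and Record). *The empirical stability of a run is $\widehat\beta=\max_j d(h_0,h_j)$. The record of the run consists of $\widehat\beta$ and the table of losses $\ell(h_j,X_i)$, $0\le j\le k$, $1\le i\le n$.*

The record determines all training and validation errors. It also determines the sample moments of the loss differences caused by removing a fold. Note that $|\widehat R_{\rm CV}-\widehat R_{\rm RES}|\le\widehat\beta$.

**Definition 2** (A Posteriori Bound). *An a posteriori bound at level $\delta$ is a function $U$ of the record such that*
$$\mathbb P[R(h_0,P)>U]\le\delta$$
*for every learning problem, distribution and symmetric learner.*

Such a bound may return $1$ whenever the record looks unstable. The question is how small it can be when the record looks perfectly stable. Requiring validity only for symmetric learners makes our lower bounds stronger.

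## 4 Main Tool

Our main tool lets a learner facing a distribution $P'$ imitate the record of another learner facing $P$. Suppose that $\varphi=dP'/dP$ is bounded above and bounded away from zero. Put

$$\Lambda_0=1,\qquad \Lambda_j=\prod_{i\in F_j}\varphi(X_i),\qquad \Gamma(S)=\mathbb E\Big[\max_{0\le j\le k}\Lambda_j'/\Lambda_j\;\Big|\;S\Big],$$

where the $\Lambda'_j$ are computed from an independent sample $S'\sim P^n$. Thus $\Gamma\ge1$.

**Lemma 1.** *Let $U$ be an a posteriori bound at level $\delta$, evaluated on the record of any learner $\mathtt A$ with $S\sim P^n$. Then*
$$\mathbb E\left[\frac{\mathbf 1\{U<R(h_0,P')\}}{\Gamma(S)}\right]\le\delta.$$
*Consequently, for every $y\ge1$,*
$$\mathbb P[U<R(h_0,P')]\le\delta y+\mathbb P[\Gamma>y].\tag{2}$$

The imitating learner performs feature selection. Each of its examples has many independent coordinates with law $P'$. It selects one coordinate by a penalized score and runs $\mathtt A$ on it. The selected sample has law exactly $P^n$. With conditional probability $1/\Gamma$, the same coordinate is selected in all $k+1$ fits, and the record then shows no trace of the selection. All proofs are in the Appendix.

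To use (2) we need moments of $\Gamma$. Bounding the maximum by a sum gives

$$
\mathbb E\Gamma^r\le
\begin{cases}
1+k\,\mathbb E\Lambda_1^{r}\;\mathbb E\Lambda_1^{-r}, & r\ge1,\\
1+k\,\mathbb E\Lambda_1^{-r}, & 0<r\le1.
\end{cases}\tag{3}
$$

The first case uses Jensen's inequality. The second uses $\mathbb E\Lambda'_j=1$ and the subadditivity of $x\mapsto x^r$.

### 4.1 A Lower Bound for Any Number of Folds

Write $\operatorname{logit}p=\log(p/(1-p))$.

**Theorem 1.** *Let $k\ge2$, $m\ge1$ and $0<\delta<1/4$. Consider the zero-one loss and a learner that always returns the same hypothesis, of risk $p\in(0,1)$. Define $p'$ by*
$$\operatorname{logit}p'=\operatorname{logit}p+\frac{\log(1/(4\delta))}{\sqrt{m\,\min\{m,\ \log((k+1)/\delta)\}}}.$$
*Then every a posteriori bound at level $\delta$ satisfies $\mathbb P[U\ge p']\ge1/2$.*

All $L_q$-stability coefficients of this learner vanish, and its KFCV error has order $n^{-1/2}$. Yet for fixed $p$ and $\delta$, the certified risk exceeds $p$ by at least a constant multiple of $\sqrt{k/(n\log k)}$. For the deleted estimate, with $p=0.1$ and $\delta=0.01$, the bound must exceed $0.73$ at least half the time, whatever the value of $n$.

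### 4.2 Bounds That Inspect the Hypotheses

The obstruction remains if $U$ sees the examples and the hypotheses themselves. Consider binary classification on $[M]$ with the zero-one loss and $\mathcal H=\{0,1\}^{[M]}$. Fix $0<p<p'<1$. Under $P_g$, the input $u$ is uniform and its label differs from $g(u)$ with probability $p$. Define $\Gamma$ using $\varphi=p'/p$ on the errors of $g$ and $\varphi=(1-p')/(1-p)$ elsewhere.

**Proposition 1.** *Fix $k,m$ and $\varepsilon>0$, and let $M$ be sufficiently large. Let $U$ be any function of $(S,h_0,\dots,h_k)$ that is valid at level $\delta$ for all distributions and symmetric learners on this problem. Then there is a $g\in\mathcal H$ such that, for the constant learner $g$ under $P_g$,*
$$\mathbb E\big[\mathbf 1\{U<p'-\varepsilon\}/\Gamma\big]\le\delta+\varepsilon.$$

Up to an arbitrarily small error, this is the conclusion of Lemma 1 for a constant classifier. The imitating learner in its proof is a penalized empirical risk minimizer.

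## 5 The Optimal a Posteriori Bound for KFCV

We now determine the leading constant. Limits are taken along a sequence of triples $(k,m,\delta)$.

**Assumption 1.** *$K\to\infty$, $L\to\infty$, $K+L=o(m)$ and $\log L=o(K)$.*

For example, one may take $\delta=k^{-c}$ with any fixed $c>0$, provided that $k\to\infty$ and $m/\log k\to\infty$.

Let $a$ be given by (1), and put $w=a/\sqrt m$. For $0\le\alpha\le1$ and $b\ge0$, define

$$I_\alpha(b)=b\sqrt{2K(2-\alpha)}+\alpha b^2/2.$$

This function is concave in $\alpha$, and maximizing it gives

$$
I(b):=\max_{0\le\alpha\le1}I_\alpha(b)=
\begin{cases}
2b\sqrt K, & b\le\sqrt K,\\
b^2+K, & \sqrt K\le b\le\sqrt{2K},\\
b\sqrt{2K}+b^2/2, & b\ge\sqrt{2K}.
\end{cases}\tag{4}
$$

The maximizers are $0$, $2-2K/b^2$ and $1$, respectively. Equation (1) says that $I(a)=L$. From the definition, $I(b)/b$ is nondecreasing, $I(b)/b^2$ is nonincreasing, and $a\le\sqrt{2L}$.

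### 5.1 Deriving the Lower and Upper Bounds

For the lower bound, we optimize the exponent in (3).

**Lemma 2.** *Under Assumption 1, fix $\varepsilon\in(0,1)$ and a bounded function $f$ with mean zero and variance one under $P$. For $\varphi=1+(1-\varepsilon)wf$,*
$$\mathbb P\big[\Gamma>\delta^{-(1-\varepsilon/2)}\big]\to0.$$

The upper bound needs three ingredients. The first passes from the $k$ observed folds to almost all possible folds. Let $\beta^*(S)$ be the smallest $\beta\ge0$ such that at most a fraction $4L/k$ of the $m$-subsets $F\subset[n]$ satisfy $d(\mathtt A(S^{-F}),h_0)>\beta$.

**Lemma 3.** *If $4L<k$, then $\mathbb P[\widehat\beta<\beta^*]\le\delta^2$.*

The second is a change of measure for sampling without replacement. Let $T$ be a uniform $s$-subset of a finite set $J$, with $|J|\ge ks$. For $u\in\mathbb R^J$, let $\bar u$ and $\|u\|^2$ be the averages of $u_i$ and $u_i^2$. Put

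$$\Pi_u(T)=\prod_{i\in T}(1+u_i),$$

and let $Q_u$ be the law on $s$-subsets proportional to $\Pi_u$.

**Lemma 4.** *Suppose that $\|u\|_\infty,\|v\|_\infty\le\gamma\le1/4$.*

*(a) We have $e^{-2s\gamma^2/k}(1+\bar u)^s\le\mathbb E\Pi_u(T)\le(1+\bar u)^s$.*

*(b) If $Q_u(G)\ge1/4$ and $0<\rho\le1$, then, for a universal constant $C$,*
$$-\log Q_v(G)\le\tfrac12(1+\rho)(1+C\gamma)\,s\|u-v\|^2+\frac{3+4s\gamma^2/k}{\rho}.$$

The third is the main estimate.

**Lemma 5.** *Under Assumption 1, fix $\sigma\in(0,1]$ and $\xi\in(0,1)$. Sufficiently far along the sequence, for all problems, distributions and learners, all $\beta\ge0$ and all $x\ge1$,*
$$\mathbb P\big[\beta^*\le\beta,\ \ \widehat\sigma\le\sigma,\ \ R(h_0,P)-\widehat R_{\rm RES}\ge x\sigma w+6\beta\big]\le\delta^{(1-\xi)x}.$$

The proof splits a random fold into a test part, of relative size about $\alpha$, and a remainder. The split favors examples of low loss for the test part. A packing argument shows that $h_0$ can nevertheless be located, without the test part, near a list of boundedly many hypotheses. A holdout argument for that list yields the exponent $I_\alpha$.

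Lemmas 3 and 5 give an a posteriori bound that assumes no stability.

**Theorem 2.** *Under Assumption 1, fix $\varepsilon>0$. Sufficiently far along the sequence,*
$$U_\varepsilon=\widehat R_{\rm CV}+(\widehat\sigma+\varepsilon)\,w+8\widehat\beta$$
*is an a posteriori bound at level $\delta$.*

### 5.2 Main Result

Fix a problem, a distribution $P$ and a learner $\mathtt A$ whose losses converge in the following sense.

**Assumption 2.** *There is a function $\ell_*:\mathcal X\to[0,1]$, with variance $\sigma_*^2>0$ under $P$, such that $\|\ell(\mathtt A(S),\cdot)-\ell_*\|_{L^2(P)}\to0$ in probability as the sample size grows.*

**Theorem 3.** *Under Assumptions 1 and 2, the following hold for each $\varepsilon>0$.*

*(i) Every sequence of a posteriori bounds $U$ at level $\delta$ satisfies*
$$\mathbb P\Big[U\ge R(h_0,P)+(\sigma_*-\varepsilon)\frac a{\sqrt m}\Big]\to1.$$

*(ii) If $\widehat\beta/w\to0$ in probability, the bound of Theorem 2 satisfies*
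$$\mathbb P\Big[U_\varepsilon\le R(h_0,P)+(\sigma_*+2\varepsilon)\frac a{\sqrt m}\Big]\to1.$$

The extra condition in (ii) holds for constant learners. It also holds for the sample mean on $[0,1]$ under squared loss, where Hoeffding's inequality gives $\widehat\beta=O_P(k^{-1}\sqrt{K/m})$.

A fresh test set of size $n_{\rm eff}$ gives the width $\sigma_*\sqrt{2L/n_{\rm eff}}$ to first order. Theorem 3 therefore assigns the record the effective size $n_{\rm eff}=2Lm/a^2$.

| Failure probability | Effective test size |
|---|---|
| $\delta\ge k^{-2}$ | $8m\log k/\log(1/\delta)$ |
| $\delta=k^{-1}$ | $8m$ |
| $\delta=k^{-2}$ | $4m$ |
| $\delta=k^{-3}$ | $3m$ |
| $L/K\to\infty$ | $(1+o(1))\,m$ |

## 6 Concluding Remarks and Outlook

Known stability can make all $n$ validation losses count. Observed stability, even when perfect, makes only $O(m\log k)$ of them count. An a posteriori counterpart of the bounds of Abou-Moustafa and Szepesvári [2017] therefore exists, but it cannot keep the $n^{-1/2}$ rate as the number of folds grows. This affects the choice of $k$. More folds bring the fitted hypotheses closer to the final one, but weaken what their agreement certifies.

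The results have two limits. They concern a single run of KFCV, so prior knowledge of the learner or other refitting schemes may give narrower bounds. Also, the exact constant requires Assumption 1. For fixed $k$, or for $m=O(\log k)$, Theorem 1 still applies, but we have not determined the optimal constant.

## Appendix

### Proof of Lemma 1

Define a new problem with instances $(x^{(1)},x^{(2)},\dots)\in\mathcal X^{\mathbb N}$, hypotheses $(i,h)\in\mathbb N\times\mathcal H$ and loss $\ell(h,x^{(i)})$. Let the coordinates be independent with law $P'$. The risk of $(i,h)$ is then $R(h,P')$.

For a sequence $0<\tau_1<\tau_2<\cdots$ tending to infinity, define a learner $\mathtt B_\tau$. It selects the smallest $i$ minimizing
$$\tau_i\prod_x\varphi(x^{(i)}),$$
where the product runs over its training examples. It returns $i$ together with the output of $\mathtt A$ on the $i$th coordinates. The minimum exists because $\varphi$ is bounded away from zero. The learner is deterministic and symmetric, so $U$ fails for it with probability at most $\delta$. This remains true after averaging over $\tau$.

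Take $\tau$ to be a unit-rate Poisson process independent of the data. Let $S^{(i)}\in\mathcal X^n$ collect the $i$th coordinates, and put $\theta_i=\tau_i\prod_{x\in S^{(i)}}\varphi(x)$. The pairs $(\tau_i,S^{(i)})$ form a Poisson process with intensity $d\tau\otimes(P')^n$. By the mapping theorem, the pairs $(\theta_i,S^{(i)})$ form one with intensity $d\theta\otimes P^n$.

The fit on the full sample selects the point $(\theta,S)$ with the smallest first component. Thus $\theta$ is standard exponential and is independent of $S\sim P^n$. Given this point, the others form a Poisson process with the same intensity on $(\theta,\infty)\times\mathcal X^n$.

Removing fold $j$ divides each score by the corresponding $\Lambda_j$. Another point $(\theta',S')$ therefore ties or beats $(\theta,S)$ in some fit exactly when
$$\theta'\le\theta\max_{0\le j\le k}\Lambda_j'/\Lambda_j.$$
The number of such points is Poisson with mean $\theta(\Gamma(S)-1)$. Given $S$, the probability that there are none is
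$$\int_0^\infty e^{-\theta}e^{-\theta(\Gamma(S)-1)}\,d\theta=\frac1{\Gamma(S)}.$$

On that event, the record of $\mathtt B_\tau$ equals the record of $\mathtt A$ on $S$, while the risk of its output is $R(\mathtt A(S),P')$. This proves the first claim. Splitting according to whether $\Gamma\le y$ gives (2). □

### Proof of Theorem 1

Let $\varphi=p'/p$ where the hypothesis errs, and $\varphi=(1-p')/(1-p)$ elsewhere. Its risk under $P'$ is $p'$. The range of $\log\varphi$ has length $\omega=\operatorname{logit}p'-\operatorname{logit}p$.

Put $L_0=\log(1/(4\delta))$ and $L_1=\log((k+1)/\delta)$. By (2), it suffices to show that $\mathbb P[\Gamma>e^{L_0}]\le1/4$.

If $m\le L_1$, then $\Gamma\le e^{m\omega}=e^{L_0}$ always. Otherwise $m\omega^2=L_0^2/L_1$. Hoeffding's lemma gives $\mathbb E\Lambda_1^r\,\mathbb E\Lambda_1^{-r}\le e^{mr^2\omega^2/4}$. Using (3) with $r=2L_1/L_0\ge1$, Markov's inequality gives
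$$\mathbb P[\Gamma>e^{L_0}]\le(k+1)e^{mr^2\omega^2/4-rL_0}=(k+1)e^{-L_1}=\delta<1/4.\qquad\square$$

### Proof of Proposition 1

Independently draw a uniform $c\in\{0,1\}^M$, a unit-rate Poisson process $\tau$, and vectors $e_1,e_2,\dots\in\{0,1\}^M$ with independent Bernoulli$(p')$ entries. The examples are $(u,c(u))$ with $u$ uniform. The learner chooses among the classifiers $g_i=c\oplus e_i$ by minimizing $\tau_i$ times the product of $\varphi$ over the error indicators of $g_i$. Given $c$, $\tau$ and the $e_i$, this is a symmetric deterministic learner, so $U$ is valid for it.

As $M\to\infty$, the $n$ inputs are distinct with probability tending to one. Condition on distinct inputs. The error vectors of the $g_i$ on the sample are independent, with Bernoulli$(p')$ entries. By the calculation in Lemma 1, the selected error vector has independent Bernoulli$(p)$ entries, and all fits select the same index with conditional probability $1/\Gamma$.

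The selected indices do not depend on $c$. Hence the selected classifier $g$ is uniform and independent of the inputs, the error vector and the agreement event. Each label is $g(u)$ flipped by its error indicator. Thus $(g,S)$ has the same conditional law as a uniform $g$ followed by a sample from $P_g$.

The entries of the selected $e_i$ outside the sample remain independent Bernoulli$(p')$ variables. Its risk is therefore at least $p'-\varepsilon$ with probability tending to one. Validity now gives
$$\mathbb E\big[\mathbf 1\{U<p'-\varepsilon\}/\Gamma\big]\le\delta+o(1)$$
on average over $g$, with an error term that does not depend on $U$. Choose a $g$ whose value is at most the average. □

### Proof of Lemma 2

Put $b=(1-\varepsilon)a$, so that $I(b)\le(1-\varepsilon)L$. In the three ranges of (4), choose respectively
$$r=\sqrt K/b,\qquad r=1,\qquad r=\sqrt{2K}/b.$$
Since $rb\le\sqrt{2K}$ and $b\le\sqrt{2L}$, we have $(r+2)b/\sqrt m\to0$. For $q=-r$, and also for $q=r$ when $r\ge1$, Taylor's theorem gives
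$$\mathbb E\Lambda_1^q=\big(\mathbb E(1+bf/\sqrt m)^q\big)^m\le\exp\big((1+o(1))\,q(q-1)b^2/2\big).$$

In the first two ranges, $K+r^2b^2=rI(b)$. In the third, $K+r(r+1)b^2/2=rI(b)$. Thus (3) gives $\mathbb E\Gamma^r\le2e^{(1+o(1))rI(b)}$ in all cases. By Markov's inequality,
$$\mathbb P\big[\Gamma>e^{(1-\varepsilon/2)L}\big]\le2e^{-(\varepsilon/2-o(1))rL}.$$
This tends to zero because $rL\ge rI(b)\ge K$. □

### Proof of Lemma 3

For a uniformly random partition into $m$-sets $F_1,\dots,F_k$ and a function $f\ge0$ on $m$-sets, we claim that
$$\mathbb E\prod_{j=1}^k\sqrt{f(F_j)}\le(\mathbb Ef(F_1))^{k/2}.\tag{5}$$
This is a block form of an inequality of Carlen et al. [2006]; see also Barthe et al. [2011]. We include the semigroup proof.

By continuity, assume $f>0$. Let $f_0=f$ and $\partial_tf_t(F)=\sum_\pi(f_t(\pi F)-f_t(F))$, where $\pi$ ranges over the transpositions of $[n]$. Then $f_t$ stays positive and converges to $\mathbb Ef(F_1)$. Put $\Phi_t=\prod_j\sqrt{f_t(F_j)}$ and $r_j^\pi=f_t(\pi F_j)/f_t(F_j)$. For each $\pi$, at most two of these ratios differ from one. By the arithmetic–geometric mean inequality,
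$$\frac d{dt}\mathbb E\Phi_t=\sum_\pi\mathbb E\Big[\Phi_t\sum_j\frac{r_j^\pi-1}2\Big]\ge\sum_\pi\mathbb E\Big[\Phi_t\Big(\prod_j\sqrt{r_j^\pi}-1\Big)\Big]=0.$$
The last equality holds because $\pi$ preserves the uniform law on partitions. Letting $t\to\infty$ proves (5).

Now permute the sample uniformly at random. This preserves its law and, by symmetry, leaves $h_0$ and $\beta^*$ unchanged. We may therefore treat the folds as a uniform partition given $S$. Apply (5) to the indicator of $d(\mathtt A(S^{-F}),h_0)<\beta^*$. By minimality of $\beta^*$, its mean is at most $1-4L/k$. Hence
$$\mathbb P[\widehat\beta<\beta^*]\le(1-4L/k)^{k/2}\le\delta^2.\qquad\square$$

### Proof of Lemma 4

*(a)* The upper bound is Maclaurin's inequality, which holds for any positive weights. For the lower bound, draw $s$ disjoint random blocks of size $k$ and choose one uniform element from each. This produces a uniform $s$-subset. If $Y_j$ is the average of $u$ on block $j$, Jensen's inequality gives
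$$\mathbb E\Pi_u=\mathbb E\prod_j(1+Y_j)\ge\exp\big(s\,\mathbb E\log(1+Y_1)\big).$$
We have $\mathbb EY_1=\bar u$ and $\operatorname{Var}Y_1\le\gamma^2/k$. By Taylor's theorem, $\mathbb E\log(1+Y_1)\ge\log(1+\bar u)-2\gamma^2/k$.

*(b)* Put $\tilde u=(1+u)/(1+\bar u)$, and define $\tilde v$ similarly. Both have average one and entries $1+O(\gamma)$. The identity
$$\tilde u-\tilde v=\frac{[(u-v)-(\bar u-\bar v)]-(\bar u-\bar v)(\tilde v-1)}{1+\bar u}$$
shows that $\|\tilde u-\tilde v\|\le(1+O(\gamma))\|u-v\|$.

Expand $x^{1+\rho}$ to second order around one at $x=\tilde u_i/\tilde v_i$, and average with weights $\tilde v_i$. The linear term vanishes, leaving
$$\frac1{|J|}\sum_i\tilde u_i^{1+\rho}\tilde v_i^{-\rho}\le1+\tfrac12\rho(1+\rho)(1+C\gamma)\|u-v\|^2.$$
Now consider
$$Z=\mathbb E_{Q_v}\Big(\frac{dQ_u}{dQ_v}\Big)^{1+\rho}=\frac{\mathbb E[\Pi_u^{1+\rho}\Pi_v^{-\rho}]\,(\mathbb E\Pi_v)^\rho}{(\mathbb E\Pi_u)^{1+\rho}}.$$
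Maclaurin's inequality in the numerator and part (a) in the denominator give
$$\log Z\le\tfrac12\rho(1+\rho)(1+C\gamma)s\|u-v\|^2+4s\gamma^2/k.$$
Hölder's inequality gives $Q_u(G)^{1+\rho}\le Q_v(G)^\rho Z$. Take logarithms and use $(1+\rho)\log4\le3$. □

### Proof of Lemma 5

**Parameters.** Put $\rho=\xi/5$. Let $\alpha^*$ maximize $I_\alpha(a)$, and set $\alpha=(1-2\rho)\alpha^*+\rho\in[\rho,1-\rho]$. By concavity and positivity,
$$(1-2\rho)L\le I_\alpha(a)\le L.\tag{6}$$
Define
$$\zeta=\frac1{(1+\rho)^2}\sqrt{\frac{2K}{(2-\alpha)m}},\qquad \eta=\exp\Big(-\frac{2(1-\alpha)}{2-\alpha}K\Big),$$
$$\lambda_0=\frac{2(1-\alpha)}\alpha\zeta,\qquad\lambda_1=\lambda_0+\zeta,\qquad\lambda_2=\lambda_1+w.$$

All error terms below depend only on $\sigma$, $\xi$ and the sequence $(k,m,\delta)$. Every use of Lemma 4 has $\gamma=O(\sqrt{(K+L)/m})$. By Assumption 1, $\gamma\to0$ and $m\gamma^2/k\to0$.

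Independently of the data, draw a uniform $m$-subset $F\subset[n]$. Put each of its elements independently into $T$ with probability $\alpha$, and otherwise into $D$. Write $s=|T|$, $t=m-s$ and $V=[n]\setminus T$. Given $s$, the set $T$ is a uniform $s$-subset of $[n]$. Given $T$, the set $D$ is a uniform $t$-subset of $V$. Since $n\ge ks$ and $|V|\ge kt$, Lemma 4 applies to both. Denote their tilted laws by $Q_u$ and $Q_u^V$.

Call $s$ *typical* if $|s-\alpha m|\le m^{2/3}$. This has probability tending to one. For typical $s$,
$$t\zeta^2=\frac{1+o(1)}{(1+\rho)^4}\log\frac1\eta,\qquad\frac{s\zeta^2}2=\frac{1+o(1)}{(1+\rho)^4}\log(k\eta).\tag{7}$$
Both logarithms are at least $\rho K/2$.

**Step 1: a short list that does not use the examples in $T$.** Fix $T$ of typical size. Call a family $\mathcal G$ of $t$-subsets of $V$ a *cluster* if both of the following hold:

- The hypotheses $\mathtt A(S^{-(T\cup D)})$, $D\in\mathcal G$, are at pairwise distance at most $2\beta$.
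- $Q^V_{-2\zeta z}(\mathcal G)\ge1-\eta$ for some $z\in\mathbb R^V$ with $\|z\|_\infty\le1/\sigma$ and $\|z\|^2\le1+\rho$.

Let $N=\lceil1/\rho\rceil+1$. We claim that eventually there cannot be $N$ pairwise disjoint clusters.

Suppose there are. The average squared distance between their vectors, over distinct pairs, is at most $2(1+\rho)N/(N-1)$. Hence two clusters $\mathcal G,\mathcal G'$ have vectors with $\|z-z'\|^2\le2(1+\rho)^2$. Under $Q^V_{-\zeta(z+z')}$, one of the two, say $\mathcal G$, has probability at most $1/2$. Apply Lemma 4(b) to its complement, with $v=-2\zeta z$. By (7),
$$\log\frac1\eta\le(1+o(1))(1+\rho)^3t\zeta^2+O(1)=\frac{1+o(1)}{1+\rho}\log\frac1\eta+O(1).$$
This is eventually false, proving the claim.

By a fixed rule, choose a maximal collection of disjoint clusters and one fitted hypothesis from each. The resulting list $\mathcal L$ has at most $N$ members and depends only on $T$ and $(X_i)_{i\in V}$. Set
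$$Y=\sum_{h\in\mathcal L}\ \prod_{i\in T}\Big(1+\frac{\lambda_2}\sigma\big(R(h,P)-\ell(h,X_i)\big)\Big),$$
and set $Y=0$ for atypical $s$. Products of this form are standard in confidence bounds for bounded means [Waudby-Smith and Ramdas, 2024]. Given $T$ and $(X_i)_{i\in V}$, the factors of each product are independent, positive and of mean one. Thus
$$Y\ge0,\qquad\mathbb EY\le N.\tag{8}$$

**Step 2: the list often contains a hypothesis near $h_0$.** Fix a sample $S$ in the event of the lemma. Until the last line of the proof, only the split is random. Put
$$z_i=\big(\widehat R_{\rm RES}-\ell(h_0,X_i)\big)/\sigma.$$
Then $\bar z=0$, $\|z\|\le1$ and $\|z\|_\infty\le1/\sigma$. The restriction of $z$ to $V$ has mean square at most $k/(k-1)\le1+\rho$. By Lemma 4(a), $\mathbb E[\Pi_{\lambda_jz}(T)\mid s]\ge1/2$ for $j=0,1,2$.

Let $\mathcal E$ be the event $d(\mathtt A(S^{-F}),h_0)>\beta$. Since $\beta^*\le\beta$, it has probability at most $4L/k$. Consider the weight
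$$W=\Pi_{\lambda_0z}(T)\,\Pi_{-2\zeta z}(D).$$
For every $i$, we have $\alpha(1+\lambda_0z_i)+(1-\alpha)(1-2\zeta z_i)=1$. Hence $\mathbb E[W\mid F]=1$, and $\mathbb E[W\mathbf 1_{\mathcal E}]\le4L/k$. By Markov's inequality, with probability at least $1/2$ the size $s$ is typical and satisfies
$$\mathbb E[W\mathbf 1_{\mathcal E}\mid s]\le16L/k.\tag{9}$$

Fix such an $s$. Write $z(T)=\sum_{i\in T}z_i$, and define
$$G=\{T:Q^V_{-2\zeta z}(\mathcal E)\le\eta\},\qquad B=\{T\notin G:z(T)\ge-\sqrt m\}.$$
For $T\in B$, the average of $-2\zeta z$ on $V$ is at least $-2\zeta\sqrt m/|V|$. Lemma 4(a) and Bernoulli's inequality give
$$\mathbb E[\Pi_{-2\zeta z}(D)\mid T]\ge(1-o(1))(1-2\zeta\sqrt m/k)\ge1/2.$$
The left side of (9) is therefore at least $\eta\,Q_{\lambda_0z}(B)/4$. It follows that
$$Q_{\lambda_0z}(B)\le\frac{64L}{k\eta}.$$

If $Q_{\lambda_1z}(B)\ge1/4$, then Lemma 4(b) and (7) would give
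$$\log(k\eta)-\log(64L)\le\frac{1+o(1)}{(1+\rho)^3}\log(k\eta)+O(1).$$
This is eventually false because $\log L=o(K)$. Thus $Q_{\lambda_1z}(B)<1/4$.

Also, $\Pi_{\lambda_1z}(T)\le e^{\lambda_1z(T)}$, so
$$Q_{\lambda_1z}\big(z(T)<-\sqrt m\big)\le2e^{-\lambda_1\sqrt m}\to0.$$
We conclude that
$$Q_{\lambda_1z}(G)\ge1/2.\tag{10}$$

For $T\in G$, the sets $D$ for which $\mathcal E$ fails form a cluster. By maximality, it meets a cluster chosen in Step 1. Hence some $h\in\mathcal L$ satisfies $d(h,h_0)\le3\beta$.

**Step 3: the conditional mean of $Y$ is large.** For this $h$ and every $i$,
$$\big(R(h,P)-\ell(h,X_i)\big)/\sigma\ge xw+z_i.$$
The event of the lemma forces $xw\le1/\sigma$. Moreover,
$$1+\lambda_2(xw+z_i)\ge(1+\lambda_2z_i)\Big(1+\frac{\lambda_2xw}{1+\lambda_2/\sigma}\Big).$$
Since $\lambda_2/\sigma\to0$, for $T\in G$ we obtain
$$Y\ge e^{(1-o(1))s\lambda_2xw}\,\Pi_{\lambda_2z}(T).$$

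By (10) and Lemma 4(b),
$$-\log Q_{\lambda_2z}(G)\le(1+o(1))(1+\rho)sw^2/2+O(1).$$
By (6), both $s\lambda_2w$ and $sw^2$ are $O(L)$. Combining the last two displays and using $x\ge1$ gives
$$
\begin{aligned}
\log\mathbb E[Y\mid S,s]
&\ge x\Big(s\lambda_1w+\frac{1-\rho}2sw^2-o(L)\Big)\\
&=x\Big(\frac{a\sqrt{2K(2-\alpha)}}{(1+\rho)^2}+\frac{1-\rho}2\alpha a^2-o(L)\Big)\\
&\ge x\big((1-2\rho)^2-o(1)\big)L.
\end{aligned}
$$

This holds for a set of sizes $s$ of probability at least $1/2$. Since $(1-2\rho)^2>1-\xi$ and $L\to\infty$, eventually
$$\mathbb E[Y\mid S]\ge N\delta^{-(1-\xi)x}$$
for every $S$ in the event of the lemma. Markov's inequality and (8) complete the proof. □

### Proof of Theorem 2

Put $\varepsilon_0=\min\{\varepsilon/8,1/2\}$, and choose $\xi>0$ with $(1-\xi)(1+\varepsilon_0)>1$. Apply Lemma 5 for each positive multiple $\sigma\le1$ of $\varepsilon_0$ and each integer $i\ge1$, with
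$$\beta=i\varepsilon_0w,\qquad x=1+i\varepsilon_0.$$
Together with the event in Lemma 3, the exceptional events have total probability at most
$$\delta^2+\frac1{\varepsilon_0}\sum_{i\ge1}\delta^{(1-\xi)(1+i\varepsilon_0)}=o(\delta).$$

Outside these events, choose grid values with $\widehat\sigma\le\sigma\le\widehat\sigma+\varepsilon_0$ and $\widehat\beta\le\beta\le\widehat\beta+\varepsilon_0w$. This is possible because $\widehat\sigma\le1/2$. Then $\beta^*\le\beta$, so
$$R(h_0,P)-\widehat R_{\rm RES}<x\sigma w+6\beta\le\sigma w+7\beta\le(\widehat\sigma+8\varepsilon_0)w+7\widehat\beta.$$
Finally, $\widehat R_{\rm RES}\le\widehat R_{\rm CV}+\widehat\beta$. □

### Proof of Theorem 3

*(i)* We may assume $\varepsilon<1$. Take $f=(\ell_*-\mathbb E\ell_*)/\sigma_*$ in Lemma 2. Since $w\to0$, the resulting $\varphi$ is eventually a density bounded away from zero. Using (2) with $y=\delta^{-(1-\varepsilon/2)}$ gives $\mathbb P[U<R(h_0,P')]\to0$. By Assumption 2,
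$$R(h_0,P')-R(h_0,P)=(1-\varepsilon)w\int f\,\ell(h_0,\cdot)\,dP=(1-\varepsilon)w(\sigma_*+o_P(1)).$$
The claim follows because $\sigma_*\le1/2$.

*(ii)* Let $j(i)$ be the fold containing $i$. Since $X_i$ is independent of $h_{j(i)}$, Assumption 2 and boundedness give
$$\mathbb E\,\frac1n\sum_i\big(\ell(h_{j(i)},X_i)-\ell_*(X_i)\big)^2\to0.$$
Together with $\widehat\beta\to0$ in probability and the law of large numbers, this shows that $\widehat\sigma\to\sigma_*$ in probability.

Now apply Theorem 2 to the loss $1-\ell$, with $L'=\sqrt L$ in place of $L$. Assumption 1 still holds. Since $I(b)/b^2$ is nonincreasing, the corresponding width satisfies $w'/w\le\sqrt{L'/L}\to0$. With probability tending to one,
$$\widehat R_{\rm CV}-R(h_0,P)\le(\widehat\sigma+1)w'+8\widehat\beta=o_P(w).$$
Substituting into the definition of $U_\varepsilon$ proves the claim. □
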